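# A Kurtosis Dichotomy for Optimal Median-Based Clustering of Large Whitened Random Mixtures

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustering of sample directions is widely used to estimate an underdetermined mixing matrix, but its known guarantees require sparse sources. We show that in high dimension the sign of the kurtosis decides its success. We consider $m$ whitened mixtures of $n$ sources, where $m^{1+\varepsilon}\le n\le m^{2-\varepsilon}$ and the mixing matrix is Gaussian or satisfies explicit frame conditions. The sources are i.i.d. and symmetric, have all moments, and have a density bounded below by a multiple of a Gaussian density. If their kurtosis is positive, every global minimizer of the spherical $k$-medians or $k$-means criterion recovers all but $o(n)$ columns with vanishing error as $m\to\infty$. If it is negative, all but $o(n)$ centers are asymptotically orthogonal to every column. The proof uses an Edgeworth expansion that is uniform over all choices of centers, and a refinement of Šidák's inequality that accounts for the dimension.**

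***Index Terms*—Blind source separation (BSS), independent component analysis (ICA), $k$-medians, Šidák's inequality.**

UNDERDETERMINED blind source separation asks for the $(m\times n)$-matrix $\mathbf A$ in $\mathbf x=\mathbf{As}$, where only $\mathbf x$ is observed and the $n>m$ sources are independent. A popular method projects the samples onto the sphere, fits $n$ antipodal pairs of centers, called *neurons*, and reads them as the columns of $\mathbf A$ [1], [2]. Theis, Puntonet, and Lang [1] sought a theoretical basis for this method. They replaced means by medians, and reported that the source kurtosis determines whether the stable fixed point is the correct one.

The exactness asserted in [1, Lemma 1.2] fails for $n>2$. Take columns at angles $0°,70°,110°$ with squared lengths $2\cos40°,1,1$. Gaussian sources then give a uniform angle, so the receptive field $[35°,90°]$ of the second column has median $62.5°$. The discrepancy persists for non-Gaussian sources that are close to Gaussian in total variation.

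The question is therefore when clustering is approximately correct. Whitened $k$-means learns useful features in practice [3]. Vinnikov and Shalev-Shwartz [4] connected this to ICA for square mixtures of sufficiently sparse sources. For overcomplete matrices, Schnass [5] found a local optimum near $\mathbf A$. In her result for signed $k$-means, the largest entry of the normalized source vector must exceed the next by more than the coherence of $\mathbf A$.

We treat global optima and assume no sparsity. In our regime, a source supplies only a fraction $m/n\to0$ of the variance along its own column. Nevertheless, under assumptions (S) and (M) below, optimal neurons recover almost all columns if the kurtosis is positive and avoid them if it is negative (Theorem 3.2). The range $n\le m^{2-\varepsilon}$ approaches the quadratic range of fourth-order algebraic methods [6].

The proof splits the suitably scaled criterion into a Gaussian part and a kurtosis term of order $m^2/n^2$, up to logarithms. Two new estimates are needed.

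The first bounds Hermite integrals over arbitrary polyhedra (Lemmas 1.1 and 1.2). Such bounds are known for rectangles [7], [8], and at first order for polytopes [9]. Here the neurons are linearly dependent and may be arbitrarily close to each other.

The second shows that the true columns nearly optimize the Gaussian part (Theorem 2.4). Šidák's inequality [10], used in [11] to compare orthonormal bases, leaves an error of order $1/m$. This hides the kurtosis term once $n$ exceeds $m^{3/2}$. We reduce the error to $n^{-1+o(1)}$.

## I. The Clustering Criterion

Fix $0<\varepsilon\le1/2$ and let $m\to\infty$. Write $\mathbf a_j$ for the columns of $\mathbf A$, put $\mathbf u_j:=\mathbf a_j/|\mathbf a_j|$, and let $\mathbf U:=(\mathbf u_1\dots\mathbf u_n)$. We make two assumptions.

**(S)** The sources are i.i.d. with a fixed symmetric law of variance one and finite moments of all orders. Their density is at least a positive multiple of some centered Gaussian density. Their kurtosis is $\kappa:=\mathbf Es_1^4-3$.

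**(M)** We have $m^{1+\varepsilon}\le n\le m^{2-\varepsilon}$ and $\mathbf{AA}^\top=\mathbf I$. For every column $j$ and every set $I$ of columns,
$$\Big|\frac nm|\mathbf a_j|^2-1\Big|\le\frac{\log m}{\sqrt m},\qquad \|\mathbf U_I\|\le1+\frac1{\log m}+\sqrt{\frac{|I|}m}\,\log m .$$

Section IV verifies (M) for whitened Gaussian matrices.

For unit vectors $\mathbf W=(\mathbf w_1\dots\mathbf w_n)$, define
$$M(\mathbf x):=\max_i|\langle\mathbf w_i,\mathbf x\rangle|,\qquad D(\mathbf W):=\mathbf E\,\ell\big(M(\mathbf x)/|\mathbf x|\big).$$
The loss $\ell$ is fixed, continuous on $[0,1]$, and $C^5$ near zero, with $\ell'(0)<0$. For $\ell(u)=\sqrt{2-2u}$, $D$ is the expected distance to the nearest neuron, and the online rule of [1] is its projected stochastic gradient descent. The choices $\arccos u$ and $2-2u$ give geodesic $k$-medians and spherical $k$-means.

Put $\mu:=1/m$ and $t_0:=\sqrt{2\log n}$. Then
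$$1/n\le\mu\le n^{-1/2-\varepsilon/4},\qquad m/n\le n^{-\varepsilon/2}.\tag{1}$$
Let $\delta$ be a sufficiently small fixed multiple of $\varepsilon$. Both $a\lesssim b$ and $a=O^*(b)$ mean that $|a|\le n^{C\delta}b$ for large $m$, with an absolute constant $C$. The letter $L$ denotes a fixed power of $\log n$, which may change from line to line. Estimates are uniform in $\mathbf W$.

Let $\mathbf g$ be a standard Gaussian vector and $\gamma$ its law. Let $\varphi$ be the scalar standard Gaussian density, and $q=q(t):=2\int_t^\infty\varphi$. We use three known facts.

- Symmetric convex sets satisfy $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ [12]. The case where $K'$ is a slab is Šidák's inequality.
- Marginals of log-concave functions are log-concave [13].
- Conditionally on $\mathbf g$ lying in a convex set, $\operatorname{Var}f\le\mathbf E|\nabla f|^2$ for Lipschitz $f$ [13].

For a unit vector $\mathbf w$, put $c_j:=\langle\mathbf w,\mathbf u_j\rangle$ and $\psi(\mathbf w):=\sum_jc_j^4$. Call the indices of the $\lceil\sqrt m\rceil$ largest $|c_j|$ *heavy* and the others *light*. By (M), the $k$th largest $c_j^2$ is $O(1/k+\mu\log^2m)$. Hence
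$$\sum_{\rm heavy}c_j^2\le1+o(1),\qquad\sum_{\rm light}c_j^4\le n^{-\varepsilon/3},\qquad\psi(\mathbf w)\le\max_jc_j^2+o(1).\tag{2}$$

### A. Hermite Tensors of Polyhedra

The Hermite tensor $H_k$ is the symmetric tensor with $\langle H_k(\mathbf g),\mathbf e^{\otimes k}\rangle=\mathrm{He}_k(\langle\mathbf e,\mathbf g\rangle)$ for unit $\mathbf e$. For the projection $\mathbf g_E$ onto a subspace, $H_k(\mathbf g_E)$ is formed within $E$. For unit $\mathbf e$,
$$H_k(\mathbf g)=\sum_l\binom kl\mathrm{He}_l(\langle\mathbf e,\mathbf g\rangle)\operatorname{Sym}\big(\mathbf e^{\otimes l}\otimes H_{k-l}(\mathbf g_{\mathbf e^\perp})\big).\tag{3}$$
The nuclear norm $\|\cdot\|_*$ is the least sum of absolute coefficients in a decomposition into tensor products of unit vectors.

*Lemma 1.1:* Let $F$ be a polyhedral cone with at most $3n$ facets, in dimension at most $3n$. For fixed $k,b$ and every subspace $E$,
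$$N_k(F,E):=\mathbf E\big\|\mathbf E[1_F(\mathbf g)H_k(\mathbf g_{E^\perp})\mid\mathbf g_E]\big\|_*\le L\big(\gamma(F)+n^{-b}\big).$$

*Proof:* We use induction on $k$, for all $b$ at once. The case $k=0$ is trivial.

By Bessel's inequality, the inner tensor has Frobenius norm at most $(k!P(F\mid\mathbf g_E))^{1/2}$. Its nuclear norm is at most $(3n)^{k/2}$ times this. We may therefore assume $\gamma(F)\ge n^{-2b-k}$. The same crude bound, with truncation at a large multiple of $t_0$, shows that the induction hypothesis allows a weight $|\mathrm{He}_l(\langle\mathbf e,\mathbf g_E\rangle)|$, $|\mathbf e|\le1$, in the outer expectation.

Let $\bar{\mathbf g}$ and $\mathbf C$ be the mean and covariance of $\mathbf g$ given $F$. Jensen's inequality for $e^{\langle\bar{\mathbf g},\mathbf g\rangle}$ gives $|\bar{\mathbf g}|^2\le2\log(1/\gamma(F))\le L$. Since $F$ is a cone, $|\mathbf g|$ is independent of $1_F$, so $\operatorname{tr}(\mathbf I-\mathbf C)=|\bar{\mathbf g}|^2$. Also $\mathbf C\preceq\mathbf I$. Thus the eigenvectors of $\mathbf C$ with eigenvalue below $1/2$ span a space $\Theta$ of dimension at most $L$. Let $\mathbf B$ project onto $(E+\Theta)^\perp$.

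Let $F_\alpha$ be the facets, with outer unit normals $\boldsymbol\nu_\alpha$, and measure $\gamma(F_\alpha)$ within the corresponding hyperplane. Given $F$, the variable $-\langle\boldsymbol\nu_\alpha,\mathbf g\rangle$ is nonnegative and log-concave, so its standard deviation is at most its mean. Therefore $|\mathbf B\boldsymbol\nu_\alpha|\le-\sqrt2\langle\boldsymbol\nu_\alpha,\bar{\mathbf g}\rangle$. The divergence theorem gives $\gamma(F)\bar{\mathbf g}=-\varphi(0)\sum_\alpha\gamma(F_\alpha)\boldsymbol\nu_\alpha$, and hence
$$\sum_\alpha|\mathbf B\boldsymbol\nu_\alpha|\,\gamma(F_\alpha)\le L\gamma(F).\tag{4}$$

Split the first tensor index between $(E+\Theta)\cap E^\perp$ and the range of $\mathbf B$. For each of the at most $L$ orthonormal basis vectors $\mathbf e$ of the former space, condition also on $\langle\mathbf e,\mathbf g\rangle$. Only terms with $l\ge1$ in (3) contribute, so induction applies to $(F,E+\mathbb R\mathbf e)$.

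For the range of $\mathbf B$, apply the divergence theorem in each slice with $\mathbf g_E$ fixed. Let $s_\alpha\mathbf e_\alpha$ be the projection of $\boldsymbol\nu_\alpha$ onto $E^\perp$, with $|\mathbf e_\alpha|=1$. A facet with $s_\alpha>0$ contributes $-\mathbf{Be}_\alpha$ tensored with the Gaussian integral of $H_{k-1}$ over its slice. Expand this by (3) along $\mathbf e_\alpha$. Changing the outer integration from $E$ to $E_\alpha:=(E+\mathbb R\mathbf e_\alpha)\cap\boldsymbol\nu_\alpha^\perp$ produces the factor $s_\alpha\varphi(0)$.

By induction for $(F_\alpha,E_\alpha)$, the facet contributes at most $L|\mathbf B\boldsymbol\nu_\alpha|(\gamma(F_\alpha)+n^{-b-1})$. Summing with (4) finishes the proof. ∎

*Lemma 1.2:* Let $K\subset\mathbb R^m$ be a polyhedron with at most $2n$ facets, and let $f(\mathbf x)=1_K(\mathbf x)e^{i\langle\boldsymbol\xi,\mathbf x\rangle}$. If $\boldsymbol\Sigma\succeq c\mathbf I$ for a fixed $c>0$, then for fixed $k$, uniformly in $\mathbf y$ and $\boldsymbol\xi$,
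$$\|\nabla_{\mathbf y}^k\mathbf Ef(\mathbf y+\boldsymbol\Sigma^{1/2}\mathbf g)\|_*\le L.$$

*Proof:* After an affine change of variables, it suffices to bound $\mathbf E[fH_k]$. Using (3) along $\boldsymbol\xi$ and passing to sections of $K$, we may take $\boldsymbol\xi=0$.

Put $Y_k(z):=\mathbf E[1_{zK}H_k]$. Apply Lemma 1.1 to the cone over $K\times\{1\}$, with $E$ the last axis. This gives $\int_1^2\|Y_k\|_*dz\le L$.

The product $\chi$ of $H_k$ and the Gaussian density satisfies $\operatorname{div}(\mathbf x\chi)=-k\chi-\Delta\chi$. Consequently $zY_k'=-kY_k-\operatorname{tr}Y_{k+2}$. A trace over two indices does not increase the nuclear norm, so $\|Y_k(1)\|_*\le\int_1^2(\|Y_k\|_*+\|Y_k'\|_*)dz\le L$. ∎

### B. Expansion of the Criterion

Let $T_k:=\sum_j\mathbf a_j^{\otimes k}$ and $h:=\langle T_4,H_4\rangle$. By (2) and Hölder's inequality,
$$|\langle T_k,Y\rangle|\le2(2m/n)^{k/2}\|Y\|_*\qquad(k\ge4).\tag{5}$$
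Whittle's inequalities [14] bound every fixed moment of $\langle\mathbf w_i,\mathbf x\rangle$ and of $(|\mathbf x|^2-m)/\sqrt m$. Hence
$$M(\mathbf x)\le n^\delta,\qquad\big||\mathbf x|^2-m\big|\le n^\delta\sqrt m\tag{6}$$
outside an event whose probability is smaller than any power of $n$.

*Lemma 1.3:* Let $f=M^pe^{-r|\cdot|^2/2m}$ with $1\le p\le4$ and $0\le r\le3$. Then $\|\mathbf E[f(\mathbf g)H_k(\mathbf g)]\|_*\lesssim1$ for fixed $k$, and
$$\mathbf Ef(\mathbf x)=\mathbf Ef(\mathbf g)+\frac\kappa{24}\mathbf E[f(\mathbf g)h(\mathbf g)]+O^*(m^3/n^3).$$

*Proof:* By (6), we may replace $M$ by $\min(M,n^\delta)$. The sublevel sets of $M$ are polyhedra, and $e^{-r|\cdot|^2/2m}$ is a characteristic function. So $f$ is now a superposition, of total mass $O^*(1)$, of the functions in Lemma 1.2. This proves the first claim. As $f$ is $O^*(1)$-Lipschitz, we may also convolve it with $N(0,n^{-20}\mathbf I)$ at negligible cost.

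Let $\mathbf x_\tau:=\mathbf A(\sqrt\tau\,\mathbf s+\sqrt{1-\tau}\,\mathbf z)$, with $\mathbf z$ an independent standard Gaussian vector. By (S), each source is drawn from a fixed Gaussian law with some probability $p_0>0$. Let $I$ be the set of sources so drawn. The matrix Chernoff bound [15] gives $\sum_{j\in I}\mathbf a_j\mathbf a_j^\top\succeq(p_0/2)\mathbf I$, except with probability $me^{-cn/m}$. That event is negligible because the smoothed $f$ has polynomially bounded derivatives.

Conditioning on $I$ and on the remaining sources, Lemma 1.2 gives
$$\|\mathbf E\nabla^kf(\mathbf x_\tau)\|_*\lesssim1.\tag{7}$$
This also holds with any one source fixed, since that changes the covariance by $O(m/n)$.

Differentiate in $\tau$ and apply to each source the cumulant formula [16, Prop. 3.1]
$$\mathbf E[s\phi(s)]=\sum_{k<R}\frac{\kappa_k}{(k-1)!}\mathbf E\phi^{(k-1)}(s)+O_R\big(\mathbf E|s|^R\sup|\phi^{(R-1)}|\big).$$
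Odd cumulants vanish, and the second cancels against the contribution of $\mathbf z$. For a large fixed $R$, the total remainder $O^*(n(m/n)^{R/2})$ is negligible. By (5) and (7),
$$\frac d{d\tau}\mathbf Ef(\mathbf x_\tau)=\frac{\kappa\tau}{12}\mathbf Ef_1(\mathbf x_\tau)+O^*(m^3/n^3),\qquad f_1:=\langle T_4,\nabla^4f\rangle.$$
The function $(n/m)^2f_1$ also satisfies (7), including its conditional version. The same formula thus gives $\mathbf Ef_1(\mathbf x_\tau)=\mathbf Ef_1(\mathbf g)+O^*(m^4/n^4)$. Integrate in $\tau$ and use $\mathbf Ef_1(\mathbf g)=\mathbf E[fh]$. ∎

For a weight $\vartheta:[0,3t_0]\to[1/2,2]$, define the *Šidák gap* and the *kurtosis term* by
$$\Gamma(\mathbf W):=\int_0^{3t_0}\vartheta(t)\big[P(M(\mathbf g)\le t)-(1-q)^n\big]dt,\qquad\mathcal K(\mathbf W):=\mathbf E[M(\mathbf g)h(\mathbf g)].$$
The integrand is nonnegative by Šidák's inequality. By (5) and Lemma 1.3, $\mathcal K\lesssim m^2/n^2$.

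*Lemma 1.4:* There are a weight $\vartheta$ and a number $D_0$, both independent of $\mathbf W$, such that
$$\frac{\sqrt m}{|\ell'(0)|}D(\mathbf W)=D_0+\Gamma(\mathbf W)-\frac\kappa{24}\mathcal K(\mathbf W)+o(m^2/n^2).$$

*Proof:* Normalize $\ell$ so that $-\ell(u)=\sum_{p=1}^4\ell_pu^p+O(u^5)$ with $\ell_1=1$. Matching derivatives gives constants $b_{pr}$ with $y^{-p/2}=\sum_{r=0}^3b_{pr}e^{-ry/2}+O(|y-1|^4)$ near $y=1$. By (6), $-\sqrt mD=\mathbf Ef(\mathbf x)+O^*(\mu^2)$, where
$$f:=\sum_{p,r}\ell_pb_{pr}m^{(1-p)/2}M^pe^{-r|\cdot|^2/2m}.$$
Apply Lemma 1.3 to each term. With $\lambda:=(1+r/m)^{-1/2}$, scaling gives
$$\mathbf E[M^pe^{-r|\mathbf g|^2/2m}\phi(\mathbf g)]=\lambda^{m+p}\mathbf E[M^p\phi(\lambda\mathbf g)].$$
For $\phi=1$, this shows $\mathbf Ef(\mathbf g)=\sum_p\beta_p\mathbf EM^p$, with $\beta_1=1+O(\mu)$ and the other $\beta_p=O(\sqrt\mu)$. Up to $O(n^{-2})$, this is a constant minus $\Gamma$ for the weight $\vartheta(t)=\sum_pp\beta_pt^{p-1}$.

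For $\phi=h$, use
$$\mathrm{He}_4(\lambda z)=\lambda^4\mathrm{He}_4(z)+6\lambda^2(\lambda^2-1)\mathrm{He}_2(z)+3(\lambda^2-1)^2.$$
We have $\|\sum_j|\mathbf a_j|^2\mathbf a_j\mathbf a_j^\top\|\le2m/n$ and $\sum_j|\mathbf a_j|^4\le2m^2/n$. By Lemma 1.3, the last two terms therefore contribute $O^*(1/n)$. Hence $\mathbf E[fh]=\mathcal K+O^*(1/n+m^{3/2}/n^2)$. All errors are $o(m^2/n^2)$ by (1). ∎

## II. The Gaussian Part

In this section $\vartheta$ is any weight, and the neurons may lie in a space of any dimension. Put $X_i:=\langle\mathbf w_i,\mathbf g\rangle$ and $\mathbf G:=(\rho_{ij}):=\mathbf W^\top\mathbf W$.

At level $t$, neuron $i$ *fires* on the event $E_i:=\{|X_i|>t\}$. Let $K_T$ be the event that no member of $T$ fires. Let $K^i$ be the event that no neuron other than $i$ fires.

Define $t_-<t_1$ by $nq(t_-)=\log^2n$ and $nq(t_1)=1/\log n$. Both have square $2\log n+O(\log\log n)$. Put $\mathcal T:=[t_1,t_1+1/t_1]$.

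A pair $i\ne j$ is *weak* if $|\rho_{ij}|\le\delta$, and *strong* otherwise. Let $N(i)$ be the set of strong partners of $i$. With $e(r):=(1-r)/(1+r)$, set
$$\omega_{ij}:=n^{-e(|\rho_{ij}|)}1_{j\in N(i)},\qquad\omega_i:=\sum_j\omega_{ij},\qquad\bar\omega:=\frac1n\sum_i\omega_i.$$
Strong pairs have $\omega_{ij}\ge n^{\delta-1}$, so there are at most $n^{2-\delta}\bar\omega$ of them. Given $X_i=X_j=t$, the variable $X_k$ has
$$\text{mean }\ t\,\frac{\rho_{ik}+\rho_{jk}}{1+\rho_{ij}}\quad\text{and variance at most }1-\rho_{jk}^2.\tag{8}$$

### A. Reduction to Regular Configurations

Call $\mathbf W$ *regular* if, for every $i$,
$$\frac1n\sum_j\rho_{ij}^2\lesssim\mu,\qquad\omega_i\lesssim\mu.\tag{9}$$
The first bound gives $|N(i)|\lesssim n\mu$. By (1), the second gives $|\rho_{ij}|\le1/3$ for $i\ne j$.

To *decouple* a neuron is to replace it by a unit vector in a new orthogonal dimension.

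*Lemma 2.1:* If no single decoupling reduces $\Gamma$ by $n^{\delta-1}\mu$ or more, then $\mathbf W$ is regular.

*Proof:* Decoupling $i$ reduces $P(M\le t)$ by $q[P(K^i)-P(K^i\mid E_i)]\ge0$. So for each $i$, both $\mathcal T$ and $\mathcal T-2/t_1$ contain a level at which
$$P(K^i)-P(K^i\mid E_i)\lesssim\mu.\tag{10}$$
At these levels $P(K^i)=1-o(1)$. The function $f(s):=P(K^i\mid X_i=s)$ is even and log-concave, hence nonincreasing in $|s|$.

At the lower level, $P(|X_i|>\max\mathcal T\mid E_i)$ is bounded below. With $t':=t_1-1/t_1$, it follows that for every $i$,
$$P\big(\max_{k\ne i}|X_k|\le t'\mid X_i=s\big)\ge1/2\qquad(|s|\le\max\mathcal T).\tag{11}$$
In particular, no two neurons are parallel. From now on, fix $i$ and a level $t\in\mathcal T$ satisfying (10).

*1) Squared correlations:* Under the law conditioned on $K^i$, the form
$$\mathcal P(\zeta,\zeta'):=\mathbf E\langle\nabla\zeta,\nabla\zeta'\rangle-\operatorname{Cov}(\zeta,\zeta')$$
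is positive semidefinite. By (10) and monotonicity of $f$,
$$P(K^i)\mathcal P(X_i,X_i)=\mathbf E[(1-X_i^2)(f(X_i)-f(t))]\le P(K^i)-f(t)+L/n\lesssim\mu.$$
Let $\alpha,\beta$ index the vectors $\pm\mathbf w_k$ with $k\ne i$, and put
$$\zeta:=\sum_\alpha\rho_{i\alpha}\big(X_\alpha-\max(t',\max_{\beta\ne\alpha}X_\beta)\big)_+.$$
At most one summand is nonzero, so $\mathcal P(\zeta,\zeta)\le Cq\sum_\alpha\rho_{i\alpha}^2$. The divergence theorem and (11) give
$$P(K^i)\mathcal P(X_i,\zeta)=\varphi(t)\sum_\alpha\rho_{i\alpha}\mathbf E[\zeta1_{K^i}\mid X_\alpha=t]\ge cq\sum_\alpha\rho_{i\alpha}^2.$$
Cauchy–Schwarz now yields the first bound in (9).

This bound has a consequence that we call the *weak union bound*. Suppose that, under some conditioning, each $X_k$ is Gaussian with variance at most one and mean at most $t(|\rho_{ik}|+|\rho_{jk}|)+1/t$ in modulus. Then, for any $t\in\mathcal T$, with probability $1-o(1)$ no neuron weak to both $i$ and $j$ fires. Indeed, those with both correlations at most $t^{-2}$ in modulus fire with probability $O(q)$ each. The other $O^*(n\mu)$ fire with probability $O^*(1/n)$ each.

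*2) Single strong pairs:* Partition the indices other than $i$ into $T$ and $T'$. Šidák's inequality gives $P(K_{T'}\mid E_i)\le P(K_{T'})\le P(K^i)+q|T|$. By (10),
$$P(K_{T'}\setminus K^i\mid E_i)\lesssim\mu+|T|/n.\tag{12}$$
Choose signs so that all $\rho_{ij}\ge0$. For $j\in N(i)$, let $B_j$ be the event that $X_i,X_j>t$ and that the projection of $\mathbf g$ onto $\operatorname{span}(\mathbf w_i,\mathbf w_j)$ is within $1/t$ of $t(\mathbf w_i+\mathbf w_j)/(1+\rho_{ij})$. This is a sector of angle at least $\pi/2$, so $P(B_j\mid E_i)\ge\omega_{ij}/L$.

Take $T=(N(i)\cup N(j))\setminus\{i\}$. By (8) and the weak union bound, $P(K_{T'}\mid B_j)\ge1/2$. So (12) gives $\omega_{ij}\lesssim\mu$. As $i$ was arbitrary, all off-diagonal correlations are at most $1/3$ in modulus, and all $\omega_j\lesssim n\mu^2\le n^{-\varepsilon/2}$.

*3) Sums over strong pairs:* Take $T=N(i)$ and divide it into $O(1/\delta)$ classes of the form $\rho_{ij}\in[a,a+\delta]$. Let $T_0$ be a subset of one class with $\sum_{j\in T_0}\omega_{ij}\le n^{-1/2-\varepsilon/8}$. Condition on $B_j$ for some $j\in T_0$.

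By (8), each $k\in T'\cap N(j)$ fires with probability $O^*(\omega_{jk})$. The weak union bound covers the rest of $T'$. For $k\in T_0\setminus\{j\}$, (8) gives firing probability $O^*(n^{-v})$, where
$$v=\frac{e(|\rho_{jk}|)}{(1+a)^2}\ge\frac1{2(1+a)^2}\ge e(a)-\frac12.$$
This probability is $O^*(\sqrt n\,\omega_{ik})$. Thus, with conditional probability $1-o(1)$, $j$ is the only member of $T_0\cup T'$ that fires.

These events are disjoint for different $j$, so (12) gives $\sum_{j\in T_0}\omega_{ij}\lesssim\mu$. By (1), this sum and each single term are $o(n^{-1/2-\varepsilon/8})$. We can therefore enlarge $T_0$ one element at a time until it is the whole class. Summing over the classes gives $\omega_i\lesssim\mu$. ∎

### B. Expansion in Pairs

Let $\mathbf W$ be regular, $t\in[t_-,3t_0]$, and $0\le\tau<1$. Throughout this subsection, replace $X_i$ by $\sqrt\tau X_i+\sqrt{1-\tau}z_i$, with independent standard Gaussians $z_i$. The correlations become $\tau\rho_{ij}$. The quantities $\rho_{ij}$, $\omega_{ij}$, and $N(i)$ keep their meaning.

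Let $S$ be pairwise weak, and let every member of $T$ be weak to all of $S$. On the cube $[-3t_0,3t_0]^S$, define $\pi_{S,T}(\mathbf z):=P(K_T\mid X_S=\mathbf z)$. Let $d_r(f)$ be the uniform distance on the cube from $f$ to the polynomials of degree less than $r$. In particular, $d_0$ is the supremum norm.

*Lemma 2.2:* For $S=\{i,j\}$, we have $d_2(\pi_{S,T})\lesssim\mu$ and
$$d_3(\pi_{S,T})\lesssim\eta_{ij}:=\mu^{3/2}+\frac1n\sum_{k\ne i,j}\big(|\rho_{ik}|^3+|\rho_{jk}|^3\big).$$

*Proof:* Consider any $|S|\le4$. For $k\in T$, let $\mathbf c_k$ be the regression vector of $X_k$ on $X_S$. Let $p_k^\pm(\mathbf z)$ be the conditional density of $X_k$ at $\pm t$. Then $|\mathbf c_k|\le C\sum_{i\in S}|\rho_{ik}|$, and the derivatives of $p_k^\pm$ of order $l\le2$ are $O^*(|\mathbf c_k|^l/n)$. Differentiating at the boundary gives
$$\nabla\pi_{S,T}=-\sum_{k\in T}\sum_\pm\pm\,\mathbf c_k\,p_k^\pm\,P(K_{T\setminus\{k\}}\mid X_S=\mathbf z,X_k=\pm t).$$
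Under this conditioning, each $k'\in T\cap N(k)$ fires with probability $O^*(\omega_{kk'})$, because it is weak to $S$. So the last factor is $\pi_{S\cup\{k\},T_k}(\mathbf z,\pm t)+O^*(\mu)$, where $T_k:=T\setminus(N(k)\cup\{k\})$.

Telescoping the best approximants of $f$ gives $d_r(f\tilde f)\le2\sum_{l\le r}d_l(f)d_{r-l}(\tilde f)$. Integrating along rays gives $d_{r+1}(f)\le Ct_0\max_id_r(\partial_if)$. Hence
$$d_{r+1}(\pi_{S,T})\lesssim\frac1n\sum_{k\in T}\sum_{l=0}^r|\mathbf c_k|^{l+1}\big(\mu+d_{r-l}(\pi_{S\cup\{k\},T_k})\big).$$
We have $d_0\le1$ and $n^{-1}\sum_k|\mathbf c_k|^2\lesssim\mu$. This gives $d_1\lesssim\sqrt\mu$ for $|S|\le4$, then $d_2\lesssim\mu$ for $|S|\le3$, and finally the bound on $d_3$. ∎

Let $K$ be the event that no neuron fires, and let $P_\tau$ be its probability. For a pair $i<j$, let $\varphi_\pm$ be the density of $(X_i,X_j)$ at $(t,\pm t)$. Let $\pi_\pm$ be the conditional probability there that no other neuron fires. Plackett's identity [17] states
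$$\frac{dP_\tau}{d\tau}=\sum_{i<j}\Delta_{ij},\qquad\Delta_{ij}:=2\rho_{ij}(\varphi_+\pi_+-\varphi_-\pi_-).$$
Let $C_t(r)$ be the covariance of two firing indicators at correlation $r$. Then $\frac d{d\tau}C_t(\tau\rho_{ij})=2\rho_{ij}(\varphi_+-\varphi_-)$.

Put $\varrho_k:=n^{-2}\sum_{i\ne j}\rho_{ij}^k$. Put $\sigma^2:=\sum_\lambda(\lambda-\mu)_+^2$, where $\lambda$ runs over the eigenvalues of $\mathbf G/n$. Our error term is
$$\mathcal E:=1/n+n^{-0.1}(\bar\omega+\sigma^2)+\mu\sqrt{\varrho_4},$$
which is $O^*(\mu)$ by (9).

*Lemma 2.3:* For regular $\mathbf W$ and $t\in[t_-,3t_0]$, with sums over unordered pairs,
$$P_1-P_0=P_0\sum_{\rm weak}C_t(\rho_{ij})+\int_0^1\sum_{\rm strong}\Delta_{ij}\,d\tau+O^*(\mathcal E).$$

*Proof:* Condition on $X_i=t$ and $X_j=\pm t$, where $\pm\rho_{ij}\ge-\delta$. Let $k$ be strong to $i$ or $j$, and put $s:=\max(|\rho_{ik}|,|\rho_{jk}|)\le1/3$. By (8), $k$ fires with probability $O^*(n^{-(1-2s)^2})$. Since $e(s)-(1-2s)^2\le2.5s-4s^2<0.4$,
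$$P(E_k\mid X_i=t,X_j=\pm t)\lesssim n^{0.4}(\omega_{ik}+\omega_{jk}).\tag{13}$$
If $i,j$ is a weak pair and $k$ is strong to only one of them, (8) gives this bound without the factor $n^{0.4}$.

For a weak pair, let $T$ contain all indices weak to both, and write $\pi:=\pi_{\{i,j\},T}$. Here $\varphi_\pm=\varphi(t)^2+O^*(|\rho_{ij}|/n^2)$. Replacing $\pi_\pm$ by $\pi(t,\pm t)$ changes $\sum_{\rm weak}\Delta_{ij}$ by
$$\lesssim n^{-2}\sum_{i,j}|\rho_{ij}|\omega_i+n^{-1.6}\sum_k|N(k)|\omega_k\lesssim n^{-0.1}\bar\omega.$$

The function $\pi$ is even, and $P(K_T\setminus K)\lesssim\omega_i+\omega_j+1/n$. The Gaussian mass outside the cube is $O(n^{-9})$. Taking even parts in Lemma 2.2 and averaging shows that $\pi=P_\tau+O^*(\mu)$. Likewise,
$$\pi(a,b)=c_0+c_1a^2+c_2b^2+c_3ab+O^*(\eta_{ij}),\qquad c_1,c_2,c_3\lesssim\mu.$$
Integrating against $X_iX_j-\tau\rho_{ij}$ gives
$$c_3=Q_{ij}+O^*(|\rho_{ij}|\mu+\eta_{ij}+\omega_i+\omega_j+1/n),$$
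where $Q_{ij}:=\mathbf E[1_K(X_iX_j-\mathbf EX_iX_j)]$. Also $\pi(t,t)-\pi(t,-t)=2t^2c_3+O^*(\eta_{ij})$.

Write $\varphi_+\pi_+-\varphi_-\pi_-=(\varphi_+-\varphi_-)\pi_++\varphi_-(\pi_+-\pi_-)$. Sum the errors using (9) and $n^{-2}\sum_{i\ne k}|\rho_{ik}|^3\le\sqrt{\varrho_2\varrho_4}$. The result is
$$\sum_{\rm weak}\Delta_{ij}=P_\tau\sum_{\rm weak}\frac d{d\tau}C_t(\tau\rho_{ij})+4t^2\varphi(t)^2\sum_{\rm weak}\rho_{ij}Q_{ij}+O^*(\mathcal E).\tag{14}$$

To bound the sum involving $Q_{ij}$, write $X_i=\langle\mathbf v_i,\mathbf g\rangle$ in a larger space, with $\mathbf V^\top\mathbf V=\tau\mathbf G+(1-\tau)\mathbf I$. Then $Q_{ij}=\mathbf v_i^\top\mathbf Q\mathbf v_j$, where
$$\mathbf Q=\mathbf E[1_KH_2]=-\varphi(t)\sum_k\sum_\pm\pm\,\mathbf v_k\otimes\mathbf E[\mathbf g1_K\mid X_k=\pm t].$$
Each conditional expectation has length at most $t+1$. Thus $\|\mathbf Q\|_*\lesssim1$. Since $\|\mathbf G\|_F\lesssim n\sqrt\mu$, also $\|\mathbf Q\|\lesssim\|\mathbf V\|/\sqrt n\lesssim\mu^{1/4}$.

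Now $n^{-2}\sum_{i,j}\rho_{ij}Q_{ij}=\langle\mathbf Q,n^{-2}\mathbf{VGV}^\top\rangle$. The nonzero eigenvalues of the second matrix are among the numbers
$$\lambda\big(\tau\lambda+(1-\tau)/n\big)\le C\big(\mu^2+(\lambda-\mu)_+^2\big).$$
The pairing is therefore $O^*(\mu^2+\mu^{1/4}\sigma^2)$. Removing the diagonal and the strong pairs costs $O^*(\mu^{1/4}(1/n+\bar\omega))$. So the middle term of (14) is $O^*(\mathcal E)$.

Finally, $\sum_{\rm weak}|\frac d{d\tau}C_t|\lesssim\mu$ and $\sum_{\rm strong}|\Delta_{ij}|\lesssim\bar\omega\lesssim\mu$. Hence $P_\tau=P_0+O^*(\mu)$. Substitute this in (14) and integrate. ∎

### C. Near Optimality of the Columns

*Theorem 2.4:* Under (M), $\Gamma(\mathbf U)\lesssim\mu$, and every configuration $\mathbf W$ of $n$ unit vectors in $\mathbb R^m$ satisfies
$$\Gamma(\mathbf W)\ge\Gamma(\mathbf U)-O^*(1/n).$$

*Proof:* Mehler's formula gives $C_t(r)=\sum_{k=2,4,\dots}b_kr^k$, with $b_k=4\varphi(t)^2\mathrm{He}_{k-1}(t)^2/k!\ge0$. For $k=2,4$, put
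$$B_k:=\frac{n^2}2\int_{t_-}^{3t_0}\vartheta(1-q)^nb_k\,dt.$$
These numbers lie between $1/L$ and $L$.

Starting from $\mathbf W$, decouple neurons as long as each step reduces $\Gamma$ by at least $n^{\delta-1}\mu$. After $n_0\le n$ steps we reach a configuration $\mathbf W'$, which is regular by Lemma 2.1. The quantities below refer to $\mathbf W'$.

The remaining original neurons account for $m$ eigenvalues, padded with zeros if necessary, whose sum is $1-n_0/n$. All other eigenvalues are at most $1/n\le\mu$. Therefore
$$\varrho_2\ge\mu+\sigma^2-2n_0\mu/n-1/n.\tag{15}$$

Consider a strong pair, with signs chosen so that $\rho_{ij}>0$. At every level $t\ge t_-$, the subtracted term of $\Delta_{ij}$ is at most $L/n^2$. For $t\in\mathcal T$, the weak union bound and (13) give $\pi_+\ge1/2$. At these levels, also $\int_0^1\rho_{ij}\varphi_+d\tau\ge\omega_{ij}/(nL)$.

After integration in $t$, the strong pairs thus contribute at least $\bar\omega/L-Ln^{-\delta}\bar\omega$. Including them in the sums $\varrho_2$ and $\varrho_4$ costs at most another $Ln^{-\delta}\bar\omega$. Levels below $t_-$ contribute nonnegatively. Lemma 2.3 therefore yields
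$$\Gamma(\mathbf W')\ge B_2\varrho_2+B_4\varrho_4+\bar\omega/L-O^*(\mathcal E).$$
Insert (15). The positive terms in $\bar\omega$ and $\sigma^2$ absorb the corresponding errors, and $O^*(\mu\sqrt{\varrho_4})\le B_4\varrho_4+O^*(\mu^2)$. Hence
$$\Gamma(\mathbf W)\ge B_2\mu+(n^\delta-2B_2)n_0\mu/n-O^*(1/n)\ge B_2\mu-O^*(1/n).$$

It remains to show that $\mathbf U$ attains this bound. By (M), it has no strong pairs and is regular. By (2), it has $\varrho_4\le2/n$. Moreover,
$$\mathbf{UU}^\top/n-\mu\mathbf I=\frac1n\sum_j\Big(1-\frac nm|\mathbf a_j|^2\Big)\mathbf u_j\mathbf u_j^\top$$
has squared Frobenius norm $O^*(\mu^2)$. Thus $\sigma^2\lesssim\mu^2$ and $\varrho_2\le\mu+O^*(\mu^2)$.

For $|r|\le\delta$, Taylor's formula gives $C_t(r)=b_2r^2+O^*(r^4/n^2)$. By Lemma 2.3, the levels above $t_-$ contribute at most $B_2\mu+O^*(1/n)$ to $\Gamma(\mathbf U)$. At $t_-$ we have $P_0\le e^{-\log^2n}$, so the same lemma gives $P(M\le t_-)\lesssim1/n$. This bounds the contribution of the lower levels. ∎

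## III. Matrix Recovery

Let $\mathbf w_*$ be the *winner*, that is, the vector in $\{\pm\mathbf w_i\}$ that maximizes $\langle\mathbf w,\mathbf g\rangle$.

*Lemma 3.1:* For any sequence of configurations with $M(\mathbf g)/t_0\to1$ in probability,
$$\mathcal K(\mathbf W)=\frac{m^2}{n^2}\,t_0^3\big(\mathbf E\psi(\mathbf w_*)+o(1)\big).$$

*Proof:* Let $\mathbf w_\alpha$ run over the distinct vectors $\pm\mathbf w_i$, and let $V_\alpha$ be the cone where $\mathbf w_\alpha$ wins. Integration by parts gives
$$\frac{n^2}{m^2}\mathcal K=\sum_\alpha\langle R_\alpha,\mathbf E[1_{V_\alpha}H_3]\rangle,\qquad R_\alpha:=\frac{n^2}{m^2}\sum_j|\mathbf a_j|^4\langle\mathbf w_\alpha,\mathbf u_j\rangle\mathbf u_j^{\otimes3}.$$
Split $R_\alpha$ into its heavy and light indices. By (2) and Hölder's inequality, the light part is $O(n^{-\varepsilon/12})$ on products of unit vectors. Lemma 1.1 gives $\sum_\alpha\|\mathbf E[1_{V_\alpha}H_3]\|_*\le L$, so the light parts contribute $o(1)$.

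The heavy part has bounded Frobenius norm. Indeed, the Gram matrix of the heavy $\mathbf u_j$ has bounded norm by (M), and hence so does its entrywise cube. By (3), pairing the heavy part with $H_3(\mathbf g)$ gives
$$(\psi(\mathbf w_\alpha)+o(1))\,\mathrm{He}_3(X_\alpha)+\sum_{l=1}^3\mathrm{He}_{3-l}(X_\alpha)Y_{\alpha l}.\tag{16}$$
Here $Y_{\alpha l}$ is a Gaussian polynomial of degree $l$ with bounded second moment, and it is independent of $X_\alpha$.

For fixed $\eta>0$, hypercontractivity [18, Ch. 6] gives $P(|Y_{\alpha l}|>(\eta t_0)^l)\le Cn^{-c\eta^2}$. Choose $\eta'<c\eta^2/2$. By independence and a union bound, with probability $1-o(1)$ this exceedance occurs for no $\alpha$ with $X_\alpha>(1-\eta')t_0$.

So (16), evaluated at the winner, is $t_0^3(\psi(\mathbf w_*)+o(1))$ in probability. By hypercontractivity again, the maximum of its modulus over $\alpha$ has second moment $O(t_0^6)$. We may therefore take expectations. ∎

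*Theorem 3.2:* Assume (S) and (M). Let $\mathbf W$ be any sequence of configurations with
$$D(\mathbf W)\le\min D+m^{3/2}/n^2.$$

1. If $\kappa>0$, then $\min_{\mathbf P}\frac1n\|\mathbf W-\mathbf{UP}\|_F^2\to0$, where $\mathbf P$ ranges over signed permutation matrices.
2. If $\kappa<0$, then $\frac1n\sum_i\max_j\langle\mathbf w_i,\mathbf u_j\rangle^2\to0$.

*Proof:* Compare $\mathbf W$ with $\mathbf{OU}$ for orthogonal $\mathbf O$, noting that $\Gamma(\mathbf{OU})=\Gamma(\mathbf U)$. Lemma 1.4 and Theorem 2.4 give
$$\Gamma(\mathbf W)\le n^{-\varepsilon/2},\qquad\kappa\mathcal K(\mathbf W)\ge\kappa\mathcal K(\mathbf{OU})-O(m^2/n^2).\tag{17}$$
By the first bound, every interval of length $1/t_0$ in $[0,3t_0]$ contains a level with
$$P(M\le t)\le(1-q)^n+n^{-\varepsilon/3}.\tag{18}$$
Together with a union bound for the upper tail, this shows $M/t_0\to1$ in probability. The same holds for $\mathbf{OU}$, so Lemma 3.1 applies to both.

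Fix a level satisfying (18) at which $nq$ is bounded above and away from zero. For any set $I$ of neurons, Šidák's inequality gives
$$P(\mathbf w_*\notin\{\pm\mathbf w_i:i\in I\})\ge(1-q)^{|I|}-(1-q)^n-o(1).$$
Hence any set that contains the winner with probability $1-o(1)$ has $n-o(n)$ members.

Let $\kappa>0$ and take $\mathbf O=\mathbf I$. Since $\psi(\mathbf u_j)\ge1$, (17) gives $\mathbf E\psi(\mathbf w_*)\ge1-o(1)$. Fix $0<\eta<\varepsilon/12$. By (2) and the preceding paragraph, all but $o(n)$ neurons satisfy $\langle\mathbf w_i,\mathbf u_j\rangle^2\ge1-\eta$ for some $j$.

Suppose that $k$ disjoint pairs of these neurons each share a column. Such a pair has $|\rho|\ge1-2\eta$, so the sector estimate in Lemma 2.1 shows that both fire with probability at least $n^{-1-2\eta}$. Apply the Gaussian correlation inequality to the pairs and the remaining single neurons. It gives
$$P(M\le t)\ge(1-q)^n\big(1+k(n^{-1-2\eta}-q^2)\big).$$
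By (18), $k=o(n)$. Thus all but $o(n)$ neurons are matched to distinct columns. Letting $\eta\to0$ proves the first claim.

Let $\kappa<0$. Rotating $\mathbf U$ does not change the probability that a given neuron wins. The average of $\psi$ over the sphere is $3n/(m(m+2))=o(1)$. So some $\mathbf{OU}$ has $\mathbf E\psi(\mathbf w_*)=o(1)$, and by (17) the same is true of $\mathbf W$. Since $\psi(\mathbf w)\ge\max_j\langle\mathbf w,\mathbf u_j\rangle^4$, the neurons whose overlaps are all below any fixed $\eta$ contain the winner with probability $1-o(1)$. They therefore number $n-o(n)$. ∎

## IV. Examples and Scope

*1) Random matrices:* Let $\mathbf Z$ have i.i.d. standard Gaussian entries. Whitening $\mathbf{Zs}$ gives $\mathbf A=(\mathbf{ZZ}^\top)^{-1/2}\mathbf Z$. Each $|\mathbf a_j|^2$ has the law $\mathrm{Beta}(m/2,(n-m)/2)$, so chi-square tail bounds give the length condition in (M) with probability tending to one.

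The extreme singular values of a Gaussian $(a\times b)$-matrix, $a\ge b$, lie within $\sqrt b+u$ of $\sqrt a$, except with probability $2e^{-u^2/2}$ [19]. By a union bound, with probability tending to one,
$$\|\mathbf Z_I\|\le\sqrt m+\sqrt{|I|}+2\sqrt{|I|\log n}\quad\text{for all }I,$$
and the least singular value of $\mathbf Z$ is at least $\sqrt n-2\sqrt m$. These bounds give the rest of (M).

*2) Sources:* Laplace and logistic sources satisfy (S) with $\kappa>0$, as do symmetrized gamma sources with shape at most one. A random sign plus independent Gaussian noise, scaled to unit variance, satisfies (S) with $\kappa<0$.

*3) Finite samples:* The three losses of Section I are Hölder continuous. A net of $\exp(O(nm\log n))$ configurations and Hoeffding's inequality show that, with probability tending to one, the empirical criterion from $n^5$ samples is uniformly within $O(\sqrt{m\log n}/n^2)$ of $D$. Theorem 3.2 then applies to the empirical minimizers.

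*4) Limitations:* The theorem assumes exact whitening and identically distributed sources, and it controls the error averaged over columns. It identifies the global optima, but does not show that the online rule reaches one from an arbitrary start. The case $\kappa=0$ and the ranges $n=m^{1+o(1)}$ and $n\ge m^{2-o(1)}$ are not covered.

## References

[1] F. J. Theis, C. G. Puntonet, and E. W. Lang, "Median-based clustering for underdetermined blind signal processing," *IEEE Signal Process. Lett.*, vol. 13, no. 2, pp. 96–99, 2006.

[2] P. Bofill and M. Zibulevsky, "Underdetermined blind source separation using sparse representations," *Signal Process.*, vol. 81, pp. 2353–2362, 2001.

[3] A. Coates, H. Lee, and A. Y. Ng, "An analysis of single-layer networks in unsupervised feature learning," in *Proc. AISTATS*, 2011.

[4] A. Vinnikov and S. Shalev-Shwartz, "K-means recovers ICA filters when independent components are sparse," in *Proc. ICML*, 2014, pp. 712–720.

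[5] K. Schnass, "Local identification of overcomplete dictionaries," *J. Mach. Learn. Res.*, vol. 16, 2015.

[6] L. De Lathauwer, J. Castaing, and J.-F. Cardoso, "Fourth-order cumulant-based blind identification of underdetermined mixtures," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[7] N. H. Anderson, P. Hall, and D. M. Titterington, "Edgeworth expansions in very-high-dimensional problems," *J. Statist. Plann. Inference*, vol. 70, 1998.

[8] X. Fang and Y. Koike, "High-dimensional central limit theorems by Stein's method," *Ann. Appl. Probab.*, vol. 31, 2021.

[9] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," in *Geometric Aspects of Functional Analysis*. Springer, 2003.

[10] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[11] S. Mallat and O. Zeitouni, "A conjecture concerning optimality of the Karhunen–Loève basis in nonlinear reconstruction," arXiv:1109.0489, 2011.

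[12] T. Royen, "A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions," *Far East J. Theor. Stat.*, vol. 48, 2014.

[13] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, vol. 22, 1976.

[14] P. Whittle, "Bounds for the moments of linear and quadratic forms in independent variables," *Theory Probab. Appl.*, vol. 5, 1960.

[15] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[16] A. Lytova and L. Pastur, "Central limit theorem for linear eigenvalue statistics of random matrices with independent entries," *Ann. Probab.*, vol. 37, 2009.

[17] R. L. Plackett, "A reduction formula for normal multivariate integrals," *Biometrika*, vol. 41, 1954.

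[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.

[19] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
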